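\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Price of Equal Pay in Truthful Max-Min Fair Client Recruitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple-model federated learning, $S$ tasks recruit clients out of one budget, and each user may bid on every task. Siew et al.\ proposed two auctions for this purpose. One splits the budget evenly and is truthful. The other moves money to the least popular tasks and can be manipulated. We determine how much of this re-allocation can be made truthful. We consider deterministic auctions that accept the cheapest bids of each task and pay them one price, and users who may decline work that pays below cost. Up to an additive constant, the best approximation ratio for the max-min number of clients is exactly $3-1/S$. The even split has ratio $S+1$, and ratio $2$ is possible without truthfulness. We then let tasks demand different numbers of clients, and give a polynomial-time auction that, with the right value of its one parameter, is optimal for any given demands. Unequal demands always make the optimal ratio worse. It reaches $S+1$, so that no truthful re-allocation improves on the even split in the worst case, exactly when the ratio $\rho$ of every two demands satisfies $\rho+1/\rho\ge S+1$. Over all demands within a factor $\Delta$ of each other, the worst optimal ratio is $(1+o(1))\ln\Delta/\ln\ln\Delta$.
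\end{abstract}

\section{Introduction}

In multiple-model federated learning (MMFL), one population of clients trains several models at once. Before training starts, the server must pay users to commit to these tasks. A task that users dislike may attract few clients and produce a poor model. Siew et al.~\cite{siew} therefore asked for an auction that maximizes the \emph{minimum} number of clients over the $S$ tasks, subject to a shared budget $B$.

They gave two auctions. Both accept bids in ascending order and share a task's payment equally among its winners. The \emph{budget-fair} auction gives each task $B/S$. It is truthful, but an expensive task cannot use money that the other tasks do not need. The \emph{max-min fair} auction re-allocates such money. It is not truthful, and the profitable misreports identified in \cite[Theorem 8]{siew} all arise from re-allocation. This leaves open whether a better designed re-allocation could be truthful at no loss.

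We show that it cannot, and we compute the loss exactly. We also account for the other theme of~\cite{siew}, that \textbf{harder tasks need more clients}. We give each task $s$ a demand $w_s$ and maximize the minimum of (clients of $s$)$/w_s$. Equal demands give the objective of~\cite{siew}.

\subsection{Research Challenges in Truthful Recruitment}

A task can afford a higher price when the other tasks turn out to be cheap. However, \textbf{the evidence that the other tasks are cheap may come from this task's own winners}, who benefit from the higher price.

For example, take two tasks and a budget just below $2N$. Each task has $N$ volunteers, who will train it almost for free and will not train the other task. Everyone else costs $1$ per task. The server cannot pay all volunteers $1$, so suppose that it does not do so for Task 1. If the volunteers of Task 1 also offered Task 2 for free, about $5N/2$ clients per task would be affordable. To recruit more than $N$ clients for Task 1, the server would have to raise that task's price to $1$. The volunteers would then have a reason to make the offer falsely. This suggests a loss of $5/2$, which turns out to be the exact answer for two tasks with equal demands.

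Each task must therefore set its price without relying on its own winners' bids. This creates a second challenge: \textbf{the tasks rely on different sets of bids, yet must respect one budget}.

\subsection{Our Contributions}

Let $R^*(w)$ be the best ratio, up to an additive constant, of a deterministic truthful auction that accepts the cheapest bids and pays one price per task. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the definitions. Our results are as follows.
\begin{itemize}
\item We give an \textbf{optimal auction} (Algorithm~\ref{alg}) and a \textbf{matching lower bound for every demand vector} in Section~\ref{sec:guarantees}. Together they identify $R^*(w)$ as the least $R$ for which one explicit inequality holds (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For \textbf{equal demands}, $R^*(w)=3-1/S$ (Theorem~\ref{thm:equal}). This improves the ratio $S+1$ of the truthful auction of~\cite{siew} to a constant. Every unequal demand vector has a strictly larger optimal ratio.
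\item For \textbf{well-separated demands}, the budget-fair auction is already optimal. Theorem~\ref{thm:separated} gives the exact condition. We also find $R^*(w)$ exactly for two tasks, up to a constant factor in general, and with the sharp leading constant as a function of the spread of the demands (Theorems~\ref{thm:two} and~\ref{thm:general}).
\item In Section~\ref{sec:other}, we show that a lower bound close to $S$ for widely separated demands survives \textbf{randomization}, if nobody who bids below the price is rejected. It also survives \textbf{unequal payments}, if the auction accepts the cheapest bids and resists collusion within a task. If either truthfulness or the single-price format is dropped, ratio $2$ is possible for all demands.
\end{itemize}

Our lower bounds use the assumption of~\cite{siew} that a user does not train a task for less than its cost. The exact results also hold when assignments are binding, provided that users' relative weights on the tasks are uncertain by an arbitrarily small amount. We do not settle the case of binding assignments with exactly equal weights.

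\section{Related Work}\label{sec:related}

\textbf{Budget-feasible mechanisms} were introduced by Singer~\cite{singer}. His proportional share auction has ratio $2$ for a single task, which is the case $S=1$ of our formula. Anari et al.~\cite{anari} obtain the optimal ratio $e/(e-1)$ for additive objectives in large markets, by paying sellers at different rates. Recent work treats welfare and utility objectives~\cite{eden}. In these papers each seller has one private cost. Neogi et al.~\cite{neogi} allow several items per seller and give guarantees for subadditive objectives. The max-min objective is not subadditive, since the clients of one task have no value on their own.

\textbf{Max-min objectives under a budget} were studied by Liu et al.~\cite{liu}, who maximize the smallest selected fraction over several groups of agents. For disjoint groups this is our objective, with the group sizes as demands. Their agents have one private cost each, so they cannot make the false offer described above. The closest work is~\cite{siew}, whose model we use. We know of no earlier determination of the optimal ratio in that model for auctions with one price per task.

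\textbf{Truthfulness with a single price} was studied by Goldberg and Hartline~\cite{envy}. They show that a truthful envy-free auction for a digital good cannot earn a constant fraction of the optimal revenue. The principle that winners cannot move such a price comes from their work, and Lemma~\ref{lem:persist} adapts it. In our problem one task causes no loss beyond Singer's factor $2$. The further loss comes from sharing the budget.

\textbf{Descending clock auctions} base their decisions on the bids already rejected~\cite{milgrom}, and have been used under budget constraints~\cite{balkanski}. Our auction runs one clock per task, and its incentive proof is the standard one for such clocks. What is new is the stopping rule, the proof that the separate clocks jointly meet the budget, and the matching lower bound.

\section{Truthful Client Recruitment for Multiple-Model FL}\label{sec:model}

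\noindent\textbf{Recruitment framework:} There are $n\ge1$ users, $S$ tasks, a budget $B>0$, and public demands $w_1\ge\dots\ge w_S=1$. User $i$ has a private cost $c_{i,s}\ge0$ for each task $s$ and submits bids $b_{i,s}\ge0$. An \emph{auction} maps the profile $b$ to a set of winners $W_s$ for each task. A user may win several tasks. Each winner is paid at least its bid for that task, losers are paid nothing, and the payments sum to at most $B$. Auctions are deterministic unless stated otherwise.

The \emph{level} of an outcome is $\min_s |W_s|/w_s$. Let $\OPT(b)$ be the largest level of a family of sets $(O_s)$ with $\sum_s\sum_{i\in O_s}b_{i,s}\le B$. For equal demands, this is the value computed by the GMMFair algorithm of~\cite{siew}. An auction has \emph{ratio} $R$ if there is a constant $C$, which may depend on $w$, such that
\begin{equation}\label{eq:ratio}
\min_s |W_s|/w_s\ \ge\ \OPT(b)/R-C
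\end{equation}
for all $n$ and $b$. Because of $C$, our lower bounds do not come from rounding in small instances.

\noindent\textbf{Equal pay:} An auction is \emph{cheapest-first} if no loser of a task bids strictly less on it than a winner does. It is \emph{single-price} if it is cheapest-first and all winners of task $s$ receive the same price $p_s$. A single-price auction is \emph{envy-free} if, in addition, every user with $b_{i,s}<p_s$ wins $s$. Our main lower bound covers all single-price auctions, while our algorithm is envy-free.

\noindent\textbf{Truthfulness:} As in~\cite{siew}, a user does not train a task whose payment is below its cost. Write $z^+=\max(z,0)$. The utility of user $i$ from task $s$ is $u_{i,s}=(\text{payment}-c_{i,s})^+$ if it wins $s$, and $0$ otherwise. An auction is \emph{truthful} if the following holds.
\begin{itemize}
\item[(T1)] Whatever the others bid, reporting the true cost vector maximizes $\sum_s u_{i,s}$.
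\end{itemize}
A server might instead be able to enforce its assignments. The utility from a won task is then $v_{i,s}=\text{payment}-c_{i,s}$, even if negative, and $v_{i,s}=0$ for a lost task. Users need not weigh all tasks equally, since it is not yet known how often each task will be scheduled. All of our results remain valid if (T1) is replaced by the following condition, for any fixed $\varepsilon>0$.
\begin{itemize}
\item[(T2)] Whatever the others bid, reporting the true cost vector maximizes $\sum_s\lambda_s v_{i,s}$ for every $\lambda\in[1,1+\varepsilon]^S$.
\end{itemize}
We let $R^*(w)$ be the infimum of the ratios of truthful single-price auctions.

\noindent\textbf{The budget-fair baseline:} Let $b_{(k),s}$ be the $k$-th lowest bid on task $s$. Ties are always broken by user index. The budget-fair auction recruits the $k$ lowest bidders, for the largest $k$ with $k\,b_{(k),s}\le B/S$. We use Singer's payment $\min\{B/(Sk),\,b_{(k+1),s}\}$, under which each task's auction is truthful~\cite{singer}.

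\begin{lemma}[Budget-Fair Ratio]\label{lem:fair}
For every $w$, the budget-fair auction has ratio $S+1$ and no smaller ratio.
\end{lemma}
\begin{proof}
Suppose that an optimal family uses $t$ users for task $s$ and the auction recruits $k<t$. Then $(t-k)\,b_{(k+1),s}\le B$ and $(k+1)\,b_{(k+1),s}>B/S$. Hence $t-k<S(k+1)$, so $k>t/(S+1)-1$.

For tightness, let $N$ users bid $0$ on task $s$, let many others bid $B/(SN)$ on it, and let all bids on other tasks be $0$. The auction recruits $N$ users for $s$, while $\OPT=(S+1)N/w_s$.
\end{proof}

\noindent\textbf{The optimistic clock auction (Algorithm~\ref{alg}):} For a set $A$ of users, let $b^A$ be the profile obtained from $b$ by replacing \emph{all} bids of the users in $A$, on every task, by zero. Each task removes its most expensive bidders one at a time. It cannot rely on the bids of the remaining set $A$, so it assumes that these users would do everything for free. It stops when $|A|$ is at most a $1/R$ fraction of the number of clients it would need to reach level $\OPT(b^A)$.

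\begin{algorithm}[t]
\caption{Optimistic clock auction with parameter $R\ge2$}\label{alg}
\small
\begin{algorithmic}[1]
\For{each task $s$}
\State Sort the users by their bids on $s$, in ascending order.
\State Let $A_k$ be the set of the first $k$ users.
\State Let $k_s$ be the largest $k\in\{0,\dots,n-1\}$ with
\Statex \hspace{5em}$Rk\le w_s\,\OPT(b^{A_k})$.
\State Recruit $W_s=A_{k_s}$ at the price $p_s=b_{(k_s+1),s}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The test always holds at $k=0$. The algorithm evaluates $\OPT$ at most $nS$ times. Each evaluation checks the candidate levels $j/w_r$, $0\le j\le n$, by summing the lowest bids. The running time is therefore polynomial.

\section{Truthfulness and Optimality Guarantees}\label{sec:guarantees}

Both bounds depend on the same quantity. For $R\ge1$ and vectors $k,p\in\mathbb R_{\ge0}^S$ of counts and prices, define
\begin{equation}\label{eq:G}
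G_s=(R-1)k_sp_s+\sum_{r\ne s}\Big(Rk_s\frac{w_r}{w_s}-k_s-k_r\Big)^{+}p_r .
\end{equation}
Up to rounding, this is the cost of reaching level $Rk_s/w_s$ in the following market. Each task $r$ has $k_r$ free users of its own, the free users of $s$ are free for all tasks, and further users cost $p_r$. We call $R$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_s k_sp_s\ \le\ \max_s G_s\qquad\text{for all }k,p\in\mathbb R_{\ge0}^S.
\end{equation}
Each $G_s$ is continuous and is nondecreasing in $R$. The first term of~\eqref{eq:G} shows that $S+1$ is admissible. Vectors supported on one task show that no $R<2$ is admissible. The admissible values therefore form an interval $[R_0(w),\infty)$ with $2\le R_0(w)\le S+1$.

\subsection{Guarantees of the Auction}

\begin{theorem}[Auction Guarantees]\label{thm:upper}
Let $R$ be admissible. Algorithm~\ref{alg} is single-price and envy-free, and has the following properties.
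\begin{itemize}
\item[(a)] It recruits at least $\lfloor w_s\OPT(b)/R\rfloor$ users for every task $s$.
\item[(b)] It pays at most $B$ in total.
\item[(c)] For each task $s$, no set of users can change their bid vectors so that every member's utility from $s$ strictly exceeds its value under truthful bidding.
\end{itemize}
In particular, it satisfies both (T1) and (T2).
\end{theorem}
\begin{proof}
The price is the lowest rejected bid, which gives the first claim.

(a) Let $k=\lfloor w_s\OPT(b)/R\rfloor$. Then $k\le n/2<n$. Lowering bids cannot lower $\OPT$, so $k$ passes the test.

(b) Fix $s$ and let $(O_r)$ be an optimal family for $b^{W_s}$. The test gives $|O_r|\ge Rk_sw_r/w_s$ for every $r$. A user outside $W_s\cup W_r$ bids at least $p_r$ on $r$ in $b^{W_s}$. The set $W_s\cup W_r$ has at most $k_s+k_r$ members, and exactly $k_s$ when $r=s$. The family $(O_r)$ thus costs at least $G_s$, so $G_s\le B$. This holds for every $s$, and~\eqref{eq:adm} gives $\sum_sk_sp_s\le B$.

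(c) Let a nonempty set $Z$ bid truthfully in $b$, and let $b'$ differ from $b$ only in the bids of $Z$. Let $W'$ and $p'$ be the winners and price of $s$ under $b'$. Suppose that all members of $Z$ strictly gain on $s$. Truthful utilities are nonnegative, so $Z\subseteq W'$ and $c_{i,s}<p'$ for all $i\in Z$. This holds for either definition of utility.

Users outside $W'$ have the same bids in both profiles and bid at least $p'$ on $s$. Hence $W'$ is also an initial segment of the order under $b$. Moreover $b^{W'}=(b')^{W'}$, so $W'$ passes the test under $b$. Under $b$, therefore, all of $W'$ wins $s$ at a price of at least $p'$. This contradicts the strict gain.

Applying (c) to a single user shows that truthful bidding maximizes every term of the sums in (T1) and (T2).
\end{proof}

\subsection{The Matching Lower Bound}

We call a user a \emph{specialist} in task $s$ if it bids $2B$ on every other task. A specialist can win only $s$. The next lemma shows that if specialists can obtain a price by offering everything for free, they must also obtain it without that offer.

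\begin{lemma}[Price Persistence]\label{lem:persist}
Fix a truthful single-price auction. In profile $b$, let $H$ be a set of specialists in $s$ whose bids on $s$ are distinct and lie in $(0,a)$. If all of $H$ wins $s$ at a price of at least $a$ under $b^H$, then the same holds under $b$.
\end{lemma}
\begin{proof}
Start from $b^H$ and restore the members of $H$ one at a time, in increasing order of their bids on $s$ in $b$. We show that after each step all of $H$ wins $s$ at a price of at least $a$.

Let $i$ be the user being restored. Regard $b_i$ as its true cost vector and put $z=b_{i,s}$. By induction, bidding the zero vector wins $s$ at a price of at least $a$. We claim that its truthful utility from $s$ is at least $a-z$.

Under (T1), the zero vector gives total utility at least $a-z$. Truthful bidding gives no utility from other tasks, so the claim follows.

Under (T2), we use the envelope argument of Myerson~\cite{myerson}. Vary one coordinate $\xi=c_{i,r}$ of the true cost vector. Let $U_\lambda(\xi)$ be the truthful weighted utility, and let $\chi(\xi)\in\{0,1\}$ indicate whether $i$ wins $r$. Truthfulness gives
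\[
U_\lambda(\xi')\ge U_\lambda(\xi)-\lambda_r\chi(\xi)(\xi'-\xi)
\]
for all $\xi,\xi'\ge0$. Hence $\chi$ is monotone and $U_\lambda(\xi)-U_\lambda(0)=-\lambda_r\int_0^\xi\chi$. Write this identity for the all-ones vector $\lambda$, write it again with $\lambda_s$ raised to $1+\varepsilon$, and subtract. If $r\ne s$, we find that $v_{i,s}$ does not depend on $\xi$. If $r=s$, it decreases by $\int_0^\xi\chi\le\xi$. Moving from the zero vector to $b_i$ one coordinate at a time proves the claim.

Since $a-z>0$, user $i$ wins $s$ at a price of at least $a$. Every other member of $H$ currently bids strictly less than $z$ on $s$. They all win too, at the same price.
\end{proof}

\begin{theorem}[Optimal Ratio]\label{thm:lower}
For every $w$, no truthful single-price auction has ratio below $R_0(w)$. Hence $R^*(w)=R_0(w)$, and Algorithm~\ref{alg} with this parameter attains it.
\end{theorem}
\begin{proof}
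Suppose that such an auction has ratio $R'<R_0(w)$, with additive constant $C$. Choose $R$ with $\max(R',1)<R<R_0(w)$. Then~\eqref{eq:adm} fails for some $k,p$. By continuity, we may take all entries positive and $k$ rational. Both sides of~\eqref{eq:adm} scale linearly with $k$ and with $p$. We may thus assume that $k$ is integral and
\begin{equation}\label{eq:gap}
\max_sG_s<B<\sum_sk_sp_s .
\end{equation}

Let $N$ be a large integer and put $a_s=p_s/N$. We build a profile $b$ as follows. Each task $s$ has its own set $H_s$ of $Nk_s$ specialists, whose bids on $s$ are distinct and lie in $(0,a_s)$. These bids sum to at most $1/N$ over all tasks. There is also a pool of users who bid $a_r$ on each task $r$, large enough for all the purchases below.

Fix $s$ and consider $b^{H_s}$. Task $s$ can use $H_s$, and each task $r\ne s$ can use $H_s\cup H_r$, at a total cost of at most $1/N$. Filling every task up to level $Rk_sN/w_s$ from the pool costs at most $G_s+\sum_ra_r$, where the second term accounts for rounding. By~\eqref{eq:gap}, for large $N$,
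\[
\OPT(b^{H_s})\ge Rk_sN/w_s .
\]
Under $b^{H_s}$ the auction therefore recruits at least $(R/R')Nk_s-Cw_s$ users for $s$. For large $N$ this exceeds $|H_s|$, so some pool user wins $s$. It follows that all of $H_s$ wins $s$ at a price of at least $a_s$.

By Lemma~\ref{lem:persist}, the same is true under $b$. The profile $b$ does not depend on $s$. On this one profile, the auction thus pays at least $\sum_sNk_sa_s=\sum_sk_sp_s>B$, a contradiction.
\end{proof}

\section{Evaluation of the Optimal Ratio}\label{sec:eval}

We now compute $R^*(w)$ from~\eqref{eq:adm}. By continuity, it suffices to consider strictly positive $k$ and $p$. Let $x_s=k_s/w_s$ be the level of task $s$ and $y_s=k_sp_s$ its spending. Then
\begin{align}
G_s&=(R-1)y_s+\sum_{r\ne s}(\theta_{sr}-1)^+y_r,\label{eq:Gxy}\\
\theta_{sr}&=\Big(R-\frac{w_s}{w_r}\Big)\frac{x_s}{x_r}.\notag
\end{align}
Thus $R$ is inadmissible exactly when some positive $x,y$ make every $G_s$ smaller than $\sum_ry_r$. With $\sigma_{sr}=w_s/w_r+w_r/w_s$, we have
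\begin{equation}\label{eq:prod}
\theta_{sr}\theta_{rs}=R^2-R\sigma_{sr}+1 .
\end{equation}

\subsection{Equal Demands}

\begin{theorem}[Equal Demands]\label{thm:equal}
$R^*(w)\ge3-1/S$, with equality if and only if all demands are equal.
\end{theorem}
\begin{proof}
For $S=1$ this follows from $2\le R_0\le S+1$. Let $S\ge2$.

\emph{Upper bound.} Let all demands be equal and $R=3-1/S$. Put $X=\sum_sk_sp_s$, $P=\sum_sp_s$ and $\Gamma=\max_sG_s$. Dropping the positive parts in~\eqref{eq:G} gives
\[
\Gamma\ge(R-1)k_sP-X+k_sp_s .
\]
Solve for $k_s$, multiply by $p_s$ and sum over $s$:
\[
X\le(\Gamma+X)\sum_s\frac{p_s/P}{R-1+p_s/P}\le\frac{\Gamma+X}{R-1+1/S}.
\]
The last step uses the concavity of $q\mapsto q/(R-1+q)$. The final denominator equals $2$, so $X\le\Gamma$ and $R$ is admissible.

\emph{Lower bound.} Let $w$ be arbitrary and $2<R\le3-1/S$. Take $y_s=1$ and $x_s=w_s^{1/(R-1)}$. Then $\theta_{sr}=\phi(w_s/w_r)$, where $\phi(z)=(R-z)z^{1/(R-1)}$. The derivative $\phi'(z)$ has the sign of $1-z$, so $\phi(z)\le R-1$, with equality only at $z=1$. Therefore
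\[
G_s\le R-1+(S-1)(R-2)\le S=\sum_ry_r .
\]
The second inequality is strict if $R<3-1/S$. If the demands are not all equal, every $s$ has some $r$ with $w_r\ne w_s$, and the first inequality is strict for every $s$. In either case $R$ is inadmissible.
\end{proof}

For instance, with ten tasks of equal demand, Algorithm~\ref{alg} guarantees each task $\lfloor\OPT/2.9\rfloor$ clients. The budget-fair auction guarantees only about $\OPT/11$.

\subsection{When the Even Split Is Optimal}

The winners of a high-demand task may be numerous enough to staff all tasks of lower demand. That task must then price as if those tasks were free. When this happens at every scale, each task must be ready to act as the only expensive one.

\begin{theorem}[Separated Demands]\label{thm:separated}
Let $S\ge2$. Then $R^*(w)=S+1$ if and only if
\[
\frac{w_s}{w_r}+\frac{w_r}{w_s}\ge S+1\qquad\text{for all }s\ne r.
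\]
\end{theorem}
\begin{proof}
Suppose that the condition holds, and first put $R=S+1\ge3$. The ratios $\rho_s=w_s/w_{s+1}$ are at least $R-1$. Choose $x$ with $x_s/x_{s+1}=R-1/\rho_s$, which is also at least $R-1$. Then $\theta_{s+1,s}=1$, and~\eqref{eq:prod} gives $\theta_{s,s+1}\le1$. For $r\ge s+2$, both $w_s/w_r$ and $x_s/x_r$ are at least $(R-1)^2\ge R$. Hence $\theta_{sr}\le0$ and $\theta_{rs}\le1$.

Now keep this $x$, take $y_s=1$, and lower $R$ to any value in $[1,S+1)$. All the $\theta_{sr}$ remain at most $1$. Thus $G_s=R-1<S$ for every $s$, and $R$ is inadmissible.

Conversely, suppose that $R^*(w)=S+1$. For each $R\in(2,S+1)$, choose positive $x,y$ with $\sum_sy_s=1$ and all $G_s<1$. Every $y_s$ is below $1/(R-1)$, so $y_s\to1/S$ as $R\to S+1$. By~\eqref{eq:Gxy}, $(\theta_{sr}-1)^+\to0$ for all $s\ne r$. Suppose that $\sigma_{sr}<S+1$ for some pair. Then $\theta_{sr}$ and $\theta_{rs}$ are positive for $R$ near $S+1$, so their product has limit superior at most $1$. But by~\eqref{eq:prod}, the product tends to $(S+1)(S+1-\sigma_{sr})+1>1$, a contradiction.
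\end{proof}

By Lemma~\ref{lem:fair}, these are exactly the demands for which the budget-fair auction has the optimal ratio.

\subsection{Intermediate Demands}

\begin{theorem}[Two Tasks]\label{thm:two}
Let $S=2$ and $\sigma=\sigma_{12}$. Then $R^*(w)=15/(8-\sigma)$ if $\sigma\le3$, and $R^*(w)=3$ otherwise.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:separated} covers $\sigma\ge3$. Otherwise let $R=15/(8-\sigma)\in[5/2,3)$. By~\eqref{eq:prod}, $\theta_{12}\theta_{21}=(4-R)^2$. Since $\theta_{21}>0$, both factors are positive.

Suppose that $y_1+y_2=1$ and $G_1,G_2<1$. Dropping the positive parts gives $\theta_{12}y_2<2-Ry_1$ and $\theta_{21}y_1<2-Ry_2$. Multiplying these,
\[
(4-R)^2y_1y_2<4-2R+R^2y_1y_2 .
\]
This simplifies to $y_1y_2>1/4$, which is impossible. So $R$ is admissible.

Next take $y_1=y_2=1/2$, and choose $x$ with $\theta_{12}=\theta_{21}=4-R$. Then $G_1=G_2=1$, and lowering $R$ makes both smaller than $1$.
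\end{proof}

With two tasks, re-allocation thus stops improving the ratio once one task needs $(3+\sqrt5)/2\approx2.62$ times as many clients as the other.

\begin{theorem}[General Demands]\label{thm:general}
Let $m$ be the largest integer for which some $m$ tasks have demands that pairwise differ by a factor of at least $m+1$. Then
\[
m+1\le R^*(w)\le2m+3 .
\]
Moreover, as $\Delta\to\infty$,
\[
\sup_{S,\ w:\ w_1/w_S\le\Delta}R^*(w)=(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}.
\]
\end{theorem}
\begin{proof}
A violation of~\eqref{eq:adm} for a subset of the tasks extends to all tasks by setting the other counts and prices to zero. Theorem~\ref{thm:separated} then gives $R^*(w)\ge m+1$ for $m\ge2$. For $m=1$, use $R_0\ge2$.

For the upper bounds, fix $z>1$ and partition the tasks greedily. The remaining task of largest demand leads a new class, which takes every remaining task whose demand is within a factor $z$ of its own. Let $L$ be the number of classes. We claim that $R=L+z+1$ is admissible.

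Given $x$ and $y$, choose a class that carries at least $1/L$ of $\sum_ry_r$. Let $s$ maximize $x_s$ within this class. For every other $r$ in the class, $\theta_{sr}\ge R-z=L+1$. Also $R-1\ge L$. By~\eqref{eq:Gxy}, $G_s$ is at least $L$ times the spending of the class, and hence at least $\sum_ry_r$. This proves the claim.

The leaders' demands pairwise differ by a factor of more than $z$. For $z=m+2$, the maximality of $m$ gives $L\le m$, so $R^*(w)\le2m+3$.

Finally, put $\ell=\ln\Delta$. We always have $L\le1+\ell/\ln z$. Taking $z=\ell/(\ln\ell)^2$ gives $R^*(w)\le(1+o(1))\ell/\ln\ell$. In the other direction, take
\begin{equation}\label{eq:geom}
S=\lfloor\ell/\ln\ell\rfloor,\qquad w_s=\ell^{\,S-s}.
\end{equation}
Then $w_1/w_S\le\Delta$, and $\ell\ge S+1$ for large $\Delta$. Theorem~\ref{thm:separated} gives $R^*(w)=S+1$.
\end{proof}

\section{Guarantees for Other Auction Formats}\label{sec:other}

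\subsection{Dropping One Requirement}

Neither truthfulness nor the single-price format is costly on its own.

\begin{lemma}[Ratio Two]\label{lem:two}
For every $w$, some single-price auction has ratio $2$, and some truthful auction has ratio $2$.
\end{lemma}
\begin{proof}
For the first auction, let $K_s=\lfloor w_s\OPT(b)/2\rfloor$, and recruit the $K_s$ lowest bidders of each task at the price $b_{(K_s+1),s}$. An optimal family has at least $2K_s$ users on $s$, and at least $K_s$ of them bid this price or more. The payments therefore sum to at most $B$.

The second auction uses bid-independent offers, as in~\cite{competitive}. Let $b_{-i}$ be the profile without user $i$, and let $K_{i,s}=\lfloor w_s\OPT(b_{-i})/2\rfloor$. User $i$ wins $s$ if it is among the first $K_{i,s}$ bidders on $s$. It is paid the $K_{i,s}$-th lowest bid of the others. It thus faces a threshold price on each task that does not depend on its own bids, so the auction is truthful. Since $K_{i,s}\le K_s$, the payments are at most those of the first auction. Since $\OPT(b_{-i})\ge\OPT(b)-1$, each task gets at least $\lfloor w_s(\OPT(b)-1)/2\rfloor$ users.
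\end{proof}

The max-min fair auction of~\cite{siew} completes round $k$ whenever $k\sum_sb_{(k),s}<B$. By the same counting argument, it has ratio $2$ on honest bids with equal demands. Theorem~\ref{thm:equal} shows that for $S\ge2$, no truthful single-price auction can keep this ratio.

\subsection{Randomization and Coalitions}

\begin{theorem}[Robustness of the Lower Bound]\label{thm:robust}
Let $\rho>1$ and $w_s\ge\rho w_{s+1}$ for all $s<S$. In each of the following classes, an auction of ratio $R$ must satisfy $1/R\le1/S+1/\rho$.
\begin{itemize}
\item[(a)] Probability distributions over truthful envy-free single-price auctions, with the expected level on the left of~\eqref{eq:ratio}.
\item[(b)] Deterministic cheapest-first auctions, with possibly unequal payments, that have property (c) of Theorem~\ref{thm:upper} for the utilities $u_{i,s}$.
\end{itemize}
\end{theorem}
\begin{proof}
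Fix $h\ge1/\rho$ and $\eta\in(0,1/2)$, and let $N$ be large. Put
\[
T_s=N\rho^{-s},\qquad n_s=w_sT_s,\qquad a_s=\frac{(1-2\eta)B}{\lceil n_s\rceil}.
\]
In profile $b$, task $s$ has a set $H_s$ of $\lceil hn_s\rceil$ specialists. Their bids on $s$ are distinct and positive, and sum to at most $\eta\min_ra_r$ over all tasks. A pool of $\lceil n_1\rceil$ further users has distinct bids in $[a_s,(1-\eta)B/\lceil n_s\rceil]$ on each task $s$.

Suppose that at least $\lceil n_s/\rho\rceil$ members of $H_s$ change their bids to zero on all tasks other than $s$, and that the bids of users outside $H_s$ do not change. Then level $T_s$ is affordable:
\begin{itemize}
\item A task $r<s$ needs at most $\lceil n_r/\rho\rceil$ users, and uses $H_r$. These tasks cost at most $\eta B$ in total.
\item A task $r>s$ needs at most $\lceil n_s/\rho\rceil$ users, and is free.
\item Task $s$ uses the pool, at a cost of at most $(1-\eta)B$.
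\end{itemize}
On such a profile, the auction recruits at least $n_s/R-Cw_s$ users for $s$, in expectation in case (a).

(a) Take $h=1/\rho$. Consider one deterministic auction in the distribution. Let $k'$ and $p'$ be its number of winners and its price for $s$ under $b^{H_s}$. If $k'>|H_s|$, then all of $H_s$ wins and $p'\ge a_s$. By Lemma~\ref{lem:persist}, the price under $b$ is at least $p'$. At least $k'-1$ users bid strictly below $p'$ on $s$ in $b$, and by envy-freeness they all win. Whether or not $k'>|H_s|$, the payment for $s$ under $b$ is therefore at least $a_s(k'-|H_s|-1)$. Taking expectations, summing over $s$ and letting $N\to\infty$ gives
\[
B\ge S(1-2\eta)B\,(1/R-1/\rho).
\]
Now let $\eta\to0$.

(b) Suppose the bound fails, and choose $h$ with $1/S+1/\rho<h<1/R$. Regard $b$ as the true costs. Let $Z$ be the set of members of $H_s$ who receive less than $(1-\eta)a_s$ under $b$, including those who lose.

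Suppose that $|Z|\ge\lceil n_s/\rho\rceil$. Let all members of $Z$ bid $(1-\eta)a_s$ on $s$ and zero elsewhere. For large $N$, more than $|H_s|$ users then win $s$, so some pool user wins. All of $Z$ must then win, and each member is paid at least its bid. Every member strictly gains on $s$, contradicting property~(c).

Hence $|Z|<\lceil n_s/\rho\rceil$, and the payment for $s$ under $b$ is at least $(1-\eta)a_s(h-1/\rho)n_s$. Summing over $s$, and letting $N\to\infty$ and then $\eta\to0$, gives $B\ge SB(h-1/\rho)>B$, a contradiction.
\end{proof}

\begin{corollary}[Spread of Demands]
In each class of Theorem~\ref{thm:robust}, the worst optimal ratio over all $S$ and all demands with $w_1/w_S\le\Delta$ is $(1+o(1))\ln\Delta/\ln\ln\Delta$.
\end{corollary}
\begin{proof}
Algorithm~\ref{alg} belongs to both classes, so Theorem~\ref{thm:general} gives the upper bound. For the demands in~\eqref{eq:geom}, Theorem~\ref{thm:robust} with $\rho=\ell$ gives $R\ge S/(1+S/\ell)=(1-o(1))S$.
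\end{proof}

\section{Conclusion and Future Directions}

We determined how far the recruitment auctions of~\cite{siew} can be improved while remaining deterministic, truthful and single-price. With equal demands, the optimal ratio is $3-1/S$, far below the $S+1$ of the even split. As the demands separate, the optimal ratio rises to $S+1$, and the even split becomes optimal.

Three questions remain open. We do not know the optimal ratio when assignments are binding and users weigh all tasks exactly equally, since our proof of Lemma~\ref{lem:persist} does not apply there. We do not know the best randomized ratio for equal demands. Finally, our auction is protected only against coalitions whose members all gain on the same task, and it would be useful to know the cost of resisting coalitions that exchange favors across tasks.

\end{document}
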